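\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,algorithm,geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bfv}{{\bf v}}
\newcommand{\bfs}{{\bf s}}
\newcommand{\bfe}{{\bf e}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\BR}{\underline{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Sparsification and matrix multiplication]{Deterministic Spectral Sparsification of Vectors\\ Has the Arithmetic Exponent of Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By a theorem of Batson, Spielman and Srivastava, a sum of $m\ge n$ rank-one positive semidefinite $n\times n$ matrices is approximated within $(1\pm\epsilon)^2$ by a reweighted subsum of $\lceil n/\epsilon^2\rceil$ terms. We study the deterministic cost of finding such a subsum, counting exact real arithmetic operations and comparisons. First, a one-pass greedy algorithm attains this bound in $O(mn^{\tau-1})$ steps, for any $\tau$ above the matrix multiplication exponent $\omega$ and with no dependence on $\epsilon$. For graphs it takes $O(m+n^\tau)$ steps. Second, for fixed $\epsilon$ and $m=\lfloor n^\gamma\rfloor$ with fixed $\gamma>1$, we find $(1+o(1))n/\epsilon^2$ terms in $O(n^{\omega(\gamma)+\delta})$ steps for any $\delta>0$, where $\omega(\gamma)$ is the exponent of multiplying an $n^\gamma\times n$ matrix by an $n\times n$ matrix. Third, this exponent is optimal: a deterministic algorithm that discards half of the terms and guarantees any finite approximation factor on all full-rank real inputs needs $\Omega(n^{\omega(\gamma)})$ steps. Hence, in this model, the running time $(mn+n^\omega)^{1+o(1)}$ of randomized row sampling can be matched deterministically for every $\gamma$ if and only if $\omega=2$. The lower bound uses ill-conditioned real inputs, and does not apply to graphs or to bit complexity.
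\end{abstract}

\maketitle

\section{Introduction}
Spectral sparsification replaces a long sum of rank-one matrices by a short reweighted subsum with nearly the same quadratic form. It turns dense graphs into sparse ones and tall least squares problems into small ones. For general vectors, the fastest known methods are randomized. This paper determines how many arithmetic operations are needed without randomness.

To state the problem, let $\bfv_1,\ldots,\bfv_m\in\R^n$ with $m\ge n$, and for $\bfs\in\R^m_+$ put
$$
B=\sum_{i=1}^m\bfv_i\bfv_i^\top,\qquad B_{\bfs}=\sum_{i=1}^m s_i\bfv_i\bfv_i^\top .
$$
Given $0<a\le b$, we call $\bfs$ an \emph{$(a,b)$-sparsifier} if $aB\preceq B_{\bfs}\preceq bB$. Batson, Spielman and Srivastava \cite{BSS} showed that for each $\epsilon\in(0,1)$ some $\bfs$ with at most $\lceil\rank(B)/\epsilon^2\rceil$ nonzero entries satisfies
\begin{equation}\label{goal}
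(1-\epsilon)^2B\preceq B_{\bfs}\preceq(1+\epsilon)^2B .
\end{equation}
This is the twice-Ramanujan bound. For a weighted graph one takes a vector $\sqrt{w_{uv}}(\bfe_u-\bfe_v)$ for each edge, so that $B$ is the Laplacian.

We measure cost in \emph{steps}. A step reads an input entry or a real constant, performs one of $+,-,\times,\div,\sqrt{\ }$ exactly, or branches on a sign. For fixed $m$ and $n$, a deterministic algorithm is thus an algebraic computation tree. For $\gamma\ge1$, let $\omega(\gamma)$ be the infimum of the exponents $e$ such that an $\lceil n^\gamma\rceil\times n$ matrix can be multiplied by an $n\times n$ matrix with an arithmetic circuit of size $O(n^e)$, and let $\omega=\omega(1)$. Throughout, $\tau>2$ is a number such that $n\times n$ matrices can be multiplied in $O(n^\tau)$ steps. One may take $\tau=3$ or any $\tau>\omega$.

\subsection{Related work}
The algorithm of \cite{BSS} takes $O(mn^3/\epsilon^2)$ steps. Zouzias \cite{Z12} and Song, Xu and Zhang \cite{SXZ} gave faster deterministic algorithms; the bound in \cite{SXZ} is the best we know, and it contains a term $n^{\tau+1}/\epsilon^2$. Lai, Xie and Xu \cite{LXX} proposed a greedy method, modelled on orthogonal matching pursuit, that selects about $n/\epsilon^2$ vectors in $O(mn^2/\epsilon^2)$ steps. Their guarantee assumes that $B$ has an exact decomposition with small total weight, and it deteriorates when the vectors have different leverage scores.

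Randomized algorithms are faster. Lee and Sun \cite{LS15,LS17} obtain linear size with larger constants. Leverage score sampling \cite{CLM} finds, with high probability, a $(1-\eta,1+\eta)$-sparsifier with $O(n\log n/\eta^2)$ terms in $(mn+n^\tau)\,\mathrm{poly}(\log m,1/\eta)$ steps. For graphs there are randomized nearly linear time constructions of linear size \cite{LS17,JRT}, and Li and Vaughn \cite{LV} recently gave a deterministic algorithm that runs in almost linear time on dense graphs. These graph algorithms do not aim at the twice-Ramanujan bound. Table~\ref{tab} lists the results for general vectors.

\begin{table}[ht]
\caption{Algorithms that achieve \eqref{goal} for arbitrary vectors. A star means that $\epsilon$ is fixed.\label{tab}}
\centering
{\small
\begin{tabular}{|c|c|c|c|}
\hline
Algorithm & Nonzero weights & Steps & Type\\ \hline
\cite{BSS} & $\lceil n/\epsilon^2\rceil$ & $O(mn^3/\epsilon^2)$ & deterministic\\
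\cite{Z12} & $O(n/\epsilon^2)$ & $\widetilde O(mn^2/\epsilon^2+n^4/\epsilon^4)$ & deterministic\\
\cite{SXZ} & $O(n/\epsilon^2)$ & $\widetilde O(mn^{\tau-1}+n^{\tau+1}/\epsilon^2)$ & deterministic\\
\cite{LS15} & $O(qn/\epsilon^2)$ & $\widetilde O(qmn^{\tau-1+3/q}/\epsilon^2)$ & randomized\\
\cite{CLM}$^*$ & $O(n\log n)$ & $\widetilde O(mn+n^\tau)$ & randomized\\ \hline
Theorem~\ref{main1} & $\lfloor n/\epsilon^2\rfloor$ & $O(mn^{\tau-1})$ & deterministic\\
Theorem~\ref{main2}$^*$ & $(1+o(1))n/\epsilon^2$ & $O(n^{\omega(\gamma)+\delta})$ for $m\le n^\gamma$ & deterministic\\ \hline
\end{tabular}}
\end{table}

Several \emph{exact} problems of linear algebra are known to be as hard as matrix multiplication in algebraic models \cite{BS83,BKL,Lic}. We do not know of an earlier bound of this kind for sparsification, where the answer is only approximate and far from unique.

\subsection{Our motivation and contribution}
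We start from the aim of \cite{LXX}, a deterministic greedy method that reaches $n/\epsilon^2$ terms with cheap iterations. Our first theorem achieves this for all inputs, and its cost does not grow as $\epsilon\to0$.

\begin{theorem}\label{main1}
There is a deterministic algorithm that, given $m\ge n$ vectors in $\R^n$ and $\epsilon\in(0,1)$, finds $\bfs\in\R^m_+$ satisfying \eqref{goal} and $\|\bfs\|_0\le\rank(B)/\epsilon^2$ in $O(mn^{\tau-1})$ steps. For a weighted graph with $n$ vertices and $m$ edges, it keeps at most $(n-1)/\epsilon^2$ edges and can be run in $O(m+n^\tau)$ steps. The implied constants do not depend on $\epsilon$.
\end{theorem}

With ordinary matrix multiplication the cost is $O(mn^2)$. When $m=O(n/\epsilon^2)$, the theorem saves a factor $n$ over \cite{SXZ}. For tall inputs we can also use rectangular multiplication, at a small loss in sparsity.

\begin{theorem}\label{main2}
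Fix $\gamma\ge1$, $\delta>0$ and $\epsilon\in(0,1)$. There is a deterministic algorithm that, given $m\le n^\gamma$ vectors in $\R^n$, finds $\bfs\in\R^m_+$ satisfying \eqref{goal} and $\|\bfs\|_0\le(1+o(1))n/\epsilon^2$ in $O(n^{\omega(\gamma)+\delta})$ steps.
\end{theorem}

The exponent $\omega(\gamma)$ is that of forming $B$, which randomized algorithms avoid doing. Deterministic algorithms cannot avoid this cost, even with a much weaker guarantee. Let $\BR(p,q,r)$ be the border rank of the product of a $p\times q$ and a $q\times r$ matrix, that is, the least $R$ such that this bilinear map is a limit of bilinear maps of tensor rank at most $R$.

\begin{theorem}\label{main3}
There is an absolute constant $c_0>0$ with the following property. Let $m>k\ge n\ge2$ and $0<a\le b$. Suppose that a deterministic algorithm finds, in at most $T$ steps, an $(a,b)$-sparsifier with at most $k$ nonzero entries for every family of $m$ vectors spanning $\R^n$. Then
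$$
T\ge c_0\,\BR(m-k,\lfloor n/2\rfloor,\lceil n/2\rceil).
$$
In particular, $T=\Omega(n^{\omega(\gamma)})$ if $m-k\ge n^\gamma/2$ for a fixed $\gamma\ge1$.
\end{theorem}

\begin{corollary}\label{cor}
Fix $\epsilon\in(0,1)$ and $C>1$, and consider finding $\bfs\in\R^m_+$ with \eqref{goal} and $\|\bfs\|_0\le Cn/\epsilon^2$ for $m=\lfloor n^\gamma\rfloor$ arbitrary real vectors, where $\gamma>1$. The deterministic exponent of this problem, in steps, is exactly $\omega(\gamma)$. Its randomized exponent is at most $\max\{\gamma+1,\omega\}$. These two numbers agree for all $\gamma>1$ if and only if $\omega=2$.
\end{corollary}

We now describe the proofs and the ideas they borrow. An iteration of \cite{BSS} is expensive because it moves two barriers by a matrix of full rank. The randomized online algorithm of Cohen, Musco and Pachocki \cite{CMP} instead moves the barriers along the current vector and controls their inverses in expectation. We adopt that idea. We choose weights for which it loses nothing against \cite{BSS}, and replace its coin flips by a greedy rule that accounts for the vectors not yet examined. The rule can be evaluated by a block recursion, like the one used for random spanning trees in \cite{HX}.

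For Theorem~\ref{main2} we split the vectors into groups. Each group is the sum of a part of low rank, which is treated recursively in a smaller dimension, and a part of small norm, which is balanced against the other groups by a derandomized matrix Chernoff bound \cite{WX}.

For Theorem~\ref{main3} we observe that if the selected vectors lie near a subspace, then so must the discarded ones. The inputs that follow one computation path therefore form a thin tube around the graph of matrix multiplication. We build a barrier function for this tube from the tests on the path, and recover the product from the derivatives of its minimizer. The last step uses the methods of Strassen \cite{Str} and Baur and Strassen \cite{BS83}.

\subsection{Notation and organization}
We write $\|\bfs\|_0$ for the size of the support of $\bfs$, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. The symbols $\preceq$ and $\prec$ refer to the Loewner order, and $\widetilde O$ hides logarithmic factors. We use the following standard facts \cite{BH,IMH,BCS}. In $O(n^\tau)$ steps one can invert a nonsingular $n\times n$ matrix. In the same time one can find a maximal nonsingular principal submatrix of a positive semidefinite matrix, together with its Cholesky factor. The exponent of a rectangular product does not change when its three dimensions are permuted.

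Section~\ref{sec2} presents the one-pass algorithm and proves Theorem~\ref{main1}. Section~\ref{sec3} proves Theorem~\ref{main2}. Section~\ref{sec4} proves Theorem~\ref{main3} and Corollary~\ref{cor}.

\section{The one-pass greedy algorithm}\label{sec2}
Algorithm~\ref{alg} examines each vector once and fixes its weight at that time. It takes an auxiliary matrix $P\succ0$, which will be $B$ in this section and a multiple of the identity in the next. Zero vectors are given weight zero and removed in advance.

\begin{algorithm}[ht]
\caption{One-pass greedy subset selection\label{alg}}
\raggedright
\textbf{Input:} nonzero $\bfv_1,\ldots,\bfv_m\in\R^n$, a matrix $P\succ0$, and $\epsilon\in(0,1)$.

Set $\alpha=1+\epsilon$, $\beta=1-\epsilon$, $c=\alpha\beta/(2\epsilon)$, $M_0=\epsilon\alpha P$ and $N_0=\epsilon\beta P$. For $i=1,\ldots,m$:
\begin{enumerate}
\item[1:] Compute $x=\bfv_i^\top M_{i-1}^{-1}\bfv_i$, $y=\bfv_i^\top N_{i-1}^{-1}\bfv_i$ and
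$$
\hat x=\sum_{j>i}(\bfv_j^\top M_{i-1}^{-1}\bfv_i)^2,\qquad
\hat y=\sum_{j>i}(\bfv_j^\top N_{i-1}^{-1}\bfv_i)^2 .
$$
\item[2:] Let $p=c(x+y)$ and $t=2\epsilon/(\alpha x+\beta y)$. If $p\ge1$, set $s_i=1$. Otherwise let $s_i\in\{0,t\}$ minimize
$$
d(s)={\bf 1}_{s\ne0}-p-c\hat x\,\frac{\alpha-s}{1+(\alpha-s)x}-c\hat y\,\frac{s-\beta}{1+(s-\beta)y}.
$$
\item[3:] Set $M_i=M_{i-1}+(\alpha-s_i)\bfv_i\bfv_i^\top$ and $N_i=N_{i-1}+(s_i-\beta)\bfv_i\bfv_i^\top$.
\end{enumerate}
\textbf{Output:} $\bfs=(s_1,\ldots,s_m)$.
\end{algorithm}

\subsection{Computational complexity}
Lemma~\ref{step} below shows that all $M_i$ and $N_i$ are positive definite. We use this here.

\begin{theorem}\label{cost}
For $m\ge n$, Algorithm~\ref{alg} can be run in $O(mn^{\tau-1})$ steps.
\end{theorem}

To obtain $x$ and $\hat x$ together, we compute in the ring $\mathbb D=\R[\zeta]/(\zeta^2)$. A matrix $X_0+\zeta X_1$ is invertible over $\mathbb D$ exactly when $X_0$ is invertible, and its inverse is $X_0^{-1}-\zeta X_0^{-1}X_1X_0^{-1}$. Products and inverses over $\mathbb D$ therefore cost a constant number of real ones. Put
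$$
R_i=\sum_{j>i}\bfv_j\bfv_j^\top,\qquad \mathcal M_i=M_i+\zeta R_i,\qquad \mathcal N_i=N_i+\zeta R_i .
$$
Then
\begin{equation}\label{dual}
\bfv_i^\top\mathcal M_{i-1}^{-1}\bfv_i=x-\zeta(x^2+\hat x),\qquad
\mathcal M_i=\mathcal M_{i-1}+(\alpha-s_i-\zeta)\bfv_i\bfv_i^\top .
\end{equation}
The same holds for $\mathcal N$, with $y,\hat y,s_i-\beta$ in place of $x,\hat x,\alpha-s_i$. Every computation described below for $\mathcal M$ is also made for $\mathcal N$.

\begin{lemma}\label{wood}
Suppose that $\mathcal M$ and $\mathcal M'=\mathcal M+U\Delta U^\top$ are invertible over $\mathbb D$, and let $H=U^\top\mathcal M^{-1}U$. Then $U^\top(\mathcal M')^{-1}U=(I+H\Delta)^{-1}H$.
\end{lemma}
\begin{proof}
The determinant $\det(I+H\Delta)=\det\mathcal M'/\det\mathcal M$ is a unit. Multiply the identity $\mathcal M^{-1}=(\mathcal M')^{-1}+\mathcal M^{-1}U\Delta U^\top(\mathcal M')^{-1}$ by $U^\top$ on the left and $U$ on the right.
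\end{proof}

\begin{proof}[Proof of Theorem~\ref{cost}]
Let the columns of $U$ be $l$ consecutive vectors. Suppose we know $H=U^\top\mathcal M^{-1}U$, where $\mathcal M$ is the current matrix just before these vectors are examined. We claim that their weights can be found in $O(l^\tau)$ steps. For $l=1$ use \eqref{dual}. For $l>1$, recurse on the first half with the corresponding principal submatrix of $H$. This changes $\mathcal M$ by $U\Delta U^\top$ for a known diagonal $\Delta$. Update $H$ by Lemma~\ref{wood} and recurse on the second half. The cost satisfies $T(l)\le2T(\lceil l/2\rceil)+O(l^\tau)$, which proves the claim.

Split the input into $\lceil m/n\rceil$ blocks of at most $n$ vectors, and form $R_0=B$ block by block. For each block in turn, form $H$, find the weights and update $\mathcal M$. Each block costs $O(n^\tau)$ steps.
\end{proof}

\subsection{Sparsity and approximation}
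\begin{theorem}\label{correct}
The output of Algorithm~\ref{alg} is nonnegative and satisfies
$$
\|\bfs\|_0\le\frac{\Tr(P^{-1}B)}{\epsilon^2},\qquad
(1-\epsilon)(B-\epsilon P)\prec B_{\bfs}\prec(1+\epsilon)(B+\epsilon P).
$$
\end{theorem}

The proof rests on the analysis of a single iteration.

\begin{lemma}\label{step}
If $M_{i-1},N_{i-1}\succ0$, then $M_i,N_i\succ0$ and $d(s_i)\le0$.
\end{lemma}
\begin{proof}
The matrices $M_i$ and $N_i$ are positive definite exactly when the two denominators in $d(s_i)$ are positive. If $p\ge1$, both assertions follow from $\beta<1<\alpha$.

Suppose $p<1$. Since $\alpha-\beta=2\epsilon$, the definitions of $p$ and $t$ give
\begin{equation}\label{pt}
pt=\frac{\alpha\beta(x+y)}{\alpha x+\beta y}=\alpha(1-tx)=\beta(1+ty).
\end{equation}
In particular $1-tx>0$. Also $c>\beta$, so $\beta y<p<1$. Thus the denominators are positive for both $s=0$ and $s=t$.

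Let $s$ equal $t$ with probability $p$ and $0$ otherwise. By \eqref{pt},
\begin{align*}
\E\,\frac{\alpha-s}{1+(\alpha-s)x}&=\frac1{1+\alpha x}\Big(\alpha-\frac{pt}{1-tx+\alpha x}\Big)\ge0,\\
\E\,\frac{s-\beta}{1+(s-\beta)y}&=\frac1{1-\beta y}\Big(\frac{pt}{1+ty-\beta y}-\beta\Big)\ge0 .
\end{align*}
As $\E\,{\bf 1}_{s\ne0}=p$ and $\hat x,\hat y\ge0$, we get $d(s_i)\le\E\,d(s)\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{correct}]
Define
$$
\Psi_i=|\{j\le i:s_j\ne0\}|+c\sum_{j>i}\bfv_j^\top(M_i^{-1}+N_i^{-1})\bfv_j .
$$
The Sherman--Morrison formula gives $\Psi_i-\Psi_{i-1}=d(s_i)$. By Lemma~\ref{step} and $\alpha+\beta=2$,
$$
\|\bfs\|_0=\Psi_m\le\Psi_0=\frac{\alpha\beta}{2\epsilon}\Big(\frac1{\epsilon\alpha}+\frac1{\epsilon\beta}\Big)\Tr(P^{-1}B)=\frac{\Tr(P^{-1}B)}{\epsilon^2}.
$$
The two matrix inequalities say that $M_m=\alpha(B+\epsilon P)-B_{\bfs}$ and $N_m=B_{\bfs}-\beta(B-\epsilon P)$ are positive definite.
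\end{proof}

\subsection{General matrices and graphs}
\begin{proof}[Proof of Theorem~\ref{main1}]
Form $B$ and keep only the coordinates of a maximal nonsingular principal submatrix. This restriction is injective on the span of the $\bfv_i$, so it does not change which $\bfs$ satisfy \eqref{goal}. We may thus assume $B\succ0$, and apply Theorems~\ref{cost} and~\ref{correct} with $P=B$.

For a graph, the restriction deletes one vertex from each component. Each edge vector then has support $\{u,v\}$ for some $u\le v$, and we label it $(u,v)$. Theorem~\ref{correct} holds for any order of the vectors, and we use the order produced by the following recursion.

A call receives two intervals $I,I'$ of at most $l$ vertices and processes the edges with labels in $I\times I'$. It is given $H=U^\top\mathcal M^{-1}U$, where the columns of $U$ are the $\bfe_u$ with $u\in I\cup I'$. It returns the matrix $\Delta$ such that these edges change $\mathcal M$ by $U\Delta U^\top$. If $l=1$, each edge takes $O(1)$ steps by \eqref{dual} and Lemma~\ref{wood}. Otherwise we halve both intervals and make the four resulting calls, updating $H$ by Lemma~\ref{wood} after each. Apart from $O(1)$ steps per edge, the cost satisfies $T(l)\le4T(\lceil l/2\rceil)+O(l^\tau)$. Since $\tau>2$, the total is $O(m+n^\tau)$.
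\end{proof}

\section{The algorithm for tall inputs}\label{sec3}
Algorithm~\ref{alg} performs about $m/n$ square products one after another, so it gains nothing from rectangular multiplication. In this section we first reduce the number of vectors to $\widetilde O(n)$, using few rectangular products.

Fix $\gamma$ and $\delta$, choose $\omega<\tau\le\omega(\gamma)+\delta/2$, and let $J=\lceil8\gamma/\delta\rceil$. Put
\begin{gather*}
K=\lceil n^{\gamma/J}\rceil,\qquad \eta=(\ln n)^{-3},\qquad \ell=\lceil2\ln n\rceil,\\
F=\lceil32J^2\ell/\eta^2\rceil,\qquad \theta=1/(F\ell),\qquad n'=n(2/\theta)^J .
\end{gather*}
Then $K^2=O(n^{\delta/4})$, while $F$ and $n'/n$ are polylogarithmic in $n$. We may assume that $n$ is large, so that $\ell\ge1+\ln(nF)$.

\begin{theorem}\label{halve}
Given $m\le n^\gamma$ vectors in $\R^n$, one can deterministically find a $(1-\eta,1+\eta)$-sparsifier with at most $m/2+n'$ nonzero entries in $\widetilde O(K^2n^{\omega(\gamma)+\delta/2})$ steps.
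\end{theorem}

\subsection{Splitting and balancing}
The first lemma splits a matrix into a part of low rank and a part of small norm.

\begin{lemma}\label{split}
Let $U$ be a matrix with $r$ rows. One can find a matrix $W$ with at most $\min\{r,2\|U\|_F^2/\theta\}$ orthonormal rows, and matrices $L$ and $E$, such that
$$
U=LW+E,\qquad LL^\top+EE^\top=UU^\top,\qquad \|E\|^2\le\theta .
$$
The work consists of forming $UU^\top$, $O(r^\tau)$ further steps, and $O(1)$ products of an $r\times r$ matrix with $U$.
\end{lemma}
\begin{proof}
Factor $UU^\top=\widetilde U\widetilde U^\top$ with $\widetilde U$ of size $r\times r$, and let ${\bf a}_1,\ldots,{\bf a}_r$ be the rows of $\widetilde U$. Run Algorithm~\ref{alg} on them with $\epsilon=1/2$ and $P=2\theta I$. By Theorem~\ref{correct}, the support $S$ of the output has at most $2\|U\|_F^2/\theta$ elements, and
$$
\sum_{i\in S}s_i{\bf a}_i{\bf a}_i^\top\succ\tfrac12(\widetilde U^\top\widetilde U-\theta I).
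$$
Hence $\|\widetilde Uz\|^2\le\theta\|z\|^2$ whenever $z$ is orthogonal to the rows of $\widetilde U$ indexed by $S$. The rows of $U$ have the same Gram matrix, so the same statement holds for $U$. Let the rows of $W$ be an orthonormal basis of the span of the rows of $U$ indexed by $S$. Then $L=UW^\top$ and $E=U(I-W^\top W)$ have the stated properties. Finally $W=QU$ for a matrix $Q$ computed from $UU^\top$, and so $L=(UU^\top)Q^\top$ and $E=(I-LQ)U$.
\end{proof}

The second lemma is a version of the derandomized matrix Chernoff bound of \cite{WX}, with the matrix variance as in \cite{Tro}. We give the short proof.

\begin{lemma}\label{balance}
For $h=1,\ldots,k$, let $Z_h$ be uniformly distributed on a given list of $q$ symmetric $r\times r$ matrices. Suppose that $\E Z_h=0$, $\|Z_h\|\le1/2$ and $\sum_h\E Z_h^2\preceq\nu I$. In $O(k^2qr^\tau)$ steps one can choose a matrix from each list so that their sum is $\preceq(2\nu+1+\ln r)I$.
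\end{lemma}
\begin{proof}
Let $V_h=\E Z_h^2\preceq I/4$ and $Y_h=Z_h-2V_h$. Then $\|Y_h\|\le1$, so
$$
\E e^{Y_h}\preceq I+\E Y_h+\E Y_h^2=I-V_h+4V_h^2\preceq I .
$$
By the Golden--Thompson inequality, $\E\Tr e^{\Sigma+Y_h}\le\Tr e^\Sigma$ for every symmetric $\Sigma$. Choose $Y_1,Y_2,\ldots$ in turn, each minimizing the trace exponential of the partial sum up to a factor $e^{1/k}$. The partial sums have norm at most $k$, and on $[-k,k]$ a Taylor polynomial of degree $O(k)$ approximates the exponential with relative error $1/(4k)$. So each candidate is evaluated accurately enough with $O(k)$ matrix products. At the end $\Tr\exp(\sum_hY_h)\le er$, which gives $\sum_hZ_h\preceq2\sum_hV_h+(1+\ln r)I$.
\end{proof}

\subsection{Halving the number of vectors}
\begin{proof}[Proof of Theorem~\ref{halve}]
Let the rows of $W$ be an orthonormal basis of the row space of $[\bfv_1,\ldots,\bfv_m]$. It suffices to achieve $\|W\operatorname{diag}(\bfs)W^\top-I\|\le\eta$. Since $K^J\ge m$, we can arrange the indices $1,\ldots,m$ as the leaves of a tree in which all leaves have depth $J$ and each node has at most $K$ children.

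\emph{Splitting from the root down.} Each node $g$ receives a matrix $W_g$ with $r_g\ge0$ orthonormal rows and one column for each leaf below $g$. The root receives $W$. For a child $h$ of $g$, let $U_h$ consist of the columns of $W_g$ that belong to $h$, and write $U_h=L_hW_h+E_h$ by Lemma~\ref{split}. Summing over the children of $g$, we have $\sum_hU_hU_h^\top=I$, and therefore
\begin{equation}\label{children}
\sum_hL_hL_h^\top\preceq I,\qquad \sum_hE_hE_h^\top\preceq I,\qquad \sum_hr_h\le2r_g/\theta .
\end{equation}
Thus every $r_g$ is at most $n$, and the $r_g$ on each level sum to at most $n'$. Call a leaf $g$ \emph{reserved} if $r_g>0$. There are at most $n'$ reserved leaves.

\emph{Coloring from the leaves up.} For each node $g$ of height $j$, we color the unreserved leaves below $g$ with colors $f\in\mathbb Z_F$ so that
\begin{equation}\label{inv}
\|W_g\Pi_{g,f}\|\le2j/\sqrt F\qquad\text{for all }f,
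\end{equation}
where $\Pi_{g,f}$ is the coordinate projection onto the leaves of color $f$. For $j=0$ any coloring works, since either $W_g$ has no rows or the leaf is uncolored.

Suppose that the children $h$ of $g$ have been colored. Put $D_{h,f}=E_h\Pi_{h,f}E_h^\top$ and $D_h=\sum_fD_{h,f}\preceq\theta I$. For a uniformly random shift $\pi_h\in\mathbb Z_F$, let
$$
Z_h=\frac1{2\theta}\bigoplus_{f\in\mathbb Z_F}\Big(D_{h,f+\pi_h}-\frac1FD_h\Big).
$$
Then $\E Z_h=0$ and $\|Z_h\|\le1/2$. Since $D_{h,f}^2\preceq\theta D_{h,f}$, each block of $\E Z_h^2$ is $\preceq D_h/(4\theta F)$. By \eqref{children}, Lemma~\ref{balance} applies with $\nu=1/(4\theta F)$. It gives shifts such that, for all $f$,
\begin{equation}\label{diffuse}
\sum_hD_{h,f+\pi_h}\preceq\Big(\frac1F+2\theta(2\nu+\ell)\Big)I=\frac4F\,I .
\end{equation}
Give color $f$ in $g$ to the leaves that have color $f+\pi_h$ in $h$. Then $W_g\Pi_{g,f}$ is the sum of the two block rows $[L_hW_h\Pi_{h,f+\pi_h}]_h$ and $[E_h\Pi_{h,f+\pi_h}]_h$. The first has norm at most $2(j-1)/\sqrt F$, by induction and \eqref{children}. The second has norm at most $2/\sqrt F$, by \eqref{diffuse}. This proves \eqref{inv}.

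\emph{Signing the colors.} At the root, the matrices $G_f=W\Pi_fW^\top$ satisfy $\sum_fG_f\preceq I$ and $0\preceq G_f\preceq\rho I$, where $\rho=4J^2/F\le\eta^2/(8\ell)$. Apply Lemma~\ref{balance} to the lists $\{\pm\mu(G_f\oplus-G_f)\}$, with $\mu=\eta/(4\rho)$ and $\nu=\mu^2\rho$. We obtain signs $\sigma_f$ with
$$
\Big\|\sum_f\sigma_fG_f\Big\|\le2\mu\rho+\ell/\mu\le\eta .
$$
After reversing all signs if necessary, at most half of the colored leaves have sign $+1$. Give weight $1$ to the reserved leaves and weight $1+\sigma_f$ to the leaves of color $f$. Then $W\operatorname{diag}(\bfs)W^\top=I+\sum_f\sigma_fG_f$ and $\|\bfs\|_0\le m/2+n'$.

\emph{Cost.} In both phases, the nodes of one level can be treated simultaneously. Each node needs $O(KF)$ products that involve its columns, namely those in Lemma~\ref{split} and those forming the $D_{h,f}$. We perform the corresponding products of all nodes on a level as a single product of block diagonal matrices, whose three dimensions are at most $n'$, $n'$ and $m$. This splits into $\lceil n'/n\rceil^2$ products with dimensions $n$, $n$ and $m$, each costing $O(n^{\omega(\gamma)+\delta/2})$ steps. Forming $W$ and the $G_f$ takes $O(F)$ more such products. The remaining work on a level is $\widetilde O(K^2(m+\sum_gr_g^\tau))$, and $\sum_gr_g^\tau\le(n')^\tau=\widetilde O(n^\tau)$. The final signing costs $\widetilde O(n^\tau)$. Since $J$ is constant, the bound follows.
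\end{proof}

\begin{proof}[Proof of Theorem~\ref{main2}]
Apply Theorem~\ref{halve} $\lceil\log_2m\rceil$ times, each time to the surviving vectors $\sqrt{s_i}\,\bfv_i$. At most $2n'+1$ vectors remain, and their outer products sum to a matrix within a factor $1\pm O((\ln n)^{-2})$ of $B$. Apply Theorem~\ref{main1} to them with accuracy $\epsilon-1/\ln n$, which costs $\widetilde O(n^\tau)$ steps. For large $n$ the result satisfies \eqref{goal} and has at most $(1+o(1))n/\epsilon^2$ terms. The total cost is $\widetilde O(n^{\omega(\gamma)+3\delta/4})$.
\end{proof}

\section{The lower bound}\label{sec4}
We regard the input as a matrix $V\in\R^{m\times n}$ with rows $\bfv_i^\top$, and the algorithm as a computation tree of depth at most $T$. At the cost of doubling $T$, we assume that the tree branches three ways on the sign of every value that it reads or computes. Each output weight is zero or one of these values.

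We use standard facts about semialgebraic sets \cite{BCR}. They are closed under first-order definitions, have finitely many connected components, and have boundaries of measure zero. In a semialgebraic family the number of components is uniformly bounded. A semialgebraic function is $C^2$ near almost every point of its domain.

\subsection{Three lemmas}
The inputs that reach a given output leaf form a semialgebraic set. A \emph{cell} is a connected component of the interior of such a set. There are finitely many cells, and they cover almost all inputs. On a cell, each computed value is analytic and is either identically zero or nowhere zero. So the support of $\bfs$ is constant on a cell. Inputs of full rank are dense, and hence by continuity $aB\preceq B_{\bfs}\preceq bB$ holds throughout every cell.

\begin{lemma}\label{barrier}
For every cell $\Omega$ there is an analytic semialgebraic function $\phi:\Omega\to[0,\infty)$ that tends to infinity at every boundary point of $\Omega$, and whose gradient is computed on $\Omega$ by a straight-line program of length $O(T)$. The program divides only by nonzero values and takes square roots only of positive values.
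\end{lemma}
\begin{proof}
Let $\phi=\sum_jf_j^{-2}$, where $f_j$ runs over the values on the path of $\Omega$ that are not identically zero. After replacing the other values by the constant $0$, we have a straight-line program of length $O(T)$ for $\phi$. Reverse differentiation \cite{BS83}, which applies to square roots as to the other operations, gives one for $\nabla\phi$.

Suppose that $\phi$ stays bounded along a sequence in $\Omega$ converging to $V_0$. We show by induction along the path that all inputs in some ball around $V_0$ follow the path, and that the values are analytic on this ball. The earlier values have constant signs on the ball, so the next value is analytic there. If it vanishes on $\Omega$, it vanishes on an open subset of the ball, and so on the whole ball. Otherwise it is one of the $f_j$, and is bounded away from zero along the sequence. It then has the correct sign at $V_0$ and on a smaller ball. This completes the induction. The final ball meets $\Omega$ and reaches the same leaf, so $V_0\in\Omega$. Thus $V_0$ is not a boundary point.
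\end{proof}

The next lemma turns a bound on a function into a bound on its second derivatives.

\begin{lemma}\label{small}
Let $h_\lambda:D_\lambda\to\R$ be a semialgebraic family of functions whose domains lie in a fixed unit cube. There is a constant $C$ with the following property. If $|h_\lambda|\le\xi\le1$, then outside a set of measure $C\xi^{1/4}$, each point of $D_\lambda$ has a neighborhood on which $h_\lambda$ is $C^2$, and all second partial derivatives at the point are at most $\xi^{1/4}$ in absolute value.
\end{lemma}
\begin{proof}
Restrict $h=h_\lambda$ to the open set of points near which it is defined and $C^2$. This removes a null set, and the partial derivatives again form semialgebraic families. The set $\{|\partial_ih|>\xi^{1/2}\}$ meets each line in direction $i$ in a uniformly bounded number of intervals. On each of them $h$ is monotone and varies by at most $2\xi$, so the interval has length at most $2\xi^{1/2}$. In the same way, the set $\{|\partial_ih|\le\xi^{1/2},\ |\partial_j\partial_ih|>\xi^{1/4}\}$ meets each line in direction $j$ in a bounded number of intervals of length at most $2\xi^{1/4}$. Apply Fubini's theorem and sum over $i$ and $j$.
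\end{proof}

The last lemma applies Strassen's truncation argument \cite{Str} to an implicit function.

\begin{lemma}\label{implicit}
Let $g(u,Y)$ be computed near $(u_0,Y_0)$ using any number of affine operations and $L$ further operations, each a product, a quotient by a nonzero value, or a square root of a positive value. Suppose that $\partial_Yg(u_0,Y_0)$ is invertible. Let $Y(u)$ be a $C^2$ map with $Y(u_0)=Y_0$ such that $g(u,Y(u))$ is constant. Then for any splitting $u=(u',u'')$, the bilinear map $\partial_{u'}\partial_{u''}Y(u_0)$ has tensor rank at most $2L$.
\end{lemma}
\begin{proof}
Let a subscript $i$ denote the homogeneous part of degree $i$ in the Taylor expansion at the base point. Modulo the span of $e_2$ and $f_2$, the quadratic parts of $ef$, $e/f$ and $\sqrt f$ are
$$
e_1f_1,\qquad f_1(e_0f_1-f_0e_1)/f_0^3,\qquad -f_1^2/(8f_0^{3/2}).
$$
Each is a product of two linear forms. By induction, all coordinates of $g_2$ lie in the span of $L$ such products. Comparing quadratic terms in the identity $g(u,Y(u))=\text{const}$ gives
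$$
Y_2(\dot u)=-(\partial_Yg(u_0,Y_0))^{-1}\,g_2(\dot u,Y_1(\dot u)).
$$
So the coordinates of $Y_2$ lie in the span of $L$ products of linear forms in $\dot u$. The part of such a product that is bilinear in $(\dot u',\dot u'')$ is a sum of two products of a form in $\dot u'$ and a form in $\dot u''$.
\end{proof}

\subsection{Recovering the matrix product}
\begin{proof}[Proof of Theorem~\ref{main3}]
Let $r=\lfloor n/2\rfloor$ and $q=\lceil n/2\rceil$. Let $w=(A,X)$ range over the unit cube of pairs $A\in(1,2)^{m\times r}$, $X\in(0,1)^{r\times q}$. Let $N$ be the number of cells, and let $\xi>0$ be small. Constants in estimates involving $\xi$ may depend on the tree and on $m,n,a,b$.

\emph{Choosing a cell.} For each $w$, the set of $Z$ is a translate of the set of all possible last $q$ columns of the input $[A,\ AX+Z]$. By Fubini's theorem, there is therefore a $Z\in\R^{m\times q}$ with $\|Z\|_F\le\xi$ such that this input lies in a cell for almost all $w$. Some cell $\Omega$ contains it for a set of $w$ of measure at least $1/N$. Let $S$ be a set of $k$ indices containing the support of the output on $\Omega$, and let $\bar S$ be its complement. Subscripts $S$ and $\bar S$ select rows. For $Y\in\R^{(m-k)\times q}$ define, up to the order of the rows,
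$$
V(w,Y)=\begin{pmatrix}A_S&A_SX+Z_S\\ A_{\bar S}&Y\end{pmatrix},\qquad
\Omega_w=\{Y: V(w,Y)\in\Omega,\ \|Y-A_{\bar S}X\|_F<1\}.
$$
The set $D=\{w:\Omega_w\ne\emptyset\}$ has measure at least $1/N$.

\emph{The sets $\Omega_w$ are small.} Let $Y\in\Omega_w$. The matrix $V=V(w,Y)$ is bounded, and its rows have norm at least $1$. Taking traces in $B_{\bfs}\preceq bB$ gives $s_i\le b\|V\|_F^2=O(1)$. Now multiply $aB\preceq B_{\bfs}$ by $[-X^\top,\ I_q]$ on the left and by its transpose on the right, and take traces. This gives
$$
a\|Y-A_{\bar S}X\|_F^2\le(\max_is_i)\|Z_S\|_F^2 .
$$
Hence there is a constant $C_1$ such that
\begin{equation}\label{tube}
\|Y-A_{\bar S}X\|_F\le C_1\xi\qquad\text{for all }w\text{ and all }Y\in\Omega_w .
\end{equation}

\emph{Choosing a point of $\Omega_w$.} Let $\phi$ be as in Lemma~\ref{barrier}, and put $g(w,Y)=\nabla_Y\phi(V(w,Y))$. Once $C_1\xi<1$, \eqref{tube} shows that each boundary point of $\Omega_w$ gives a boundary point of $\Omega$. So for every $w\in D$ and every matrix $\Lambda$, the function
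$$
Y\longmapsto\phi(V(w,Y))-\langle\Lambda,Y\rangle
$$
has a nonempty compact set of minimizers in the bounded open set $\Omega_w$. By Sard's theorem and Fubini's theorem, we can fix $\Lambda$ so that it is a regular value of $g(w,\cdot)$ for almost all $w\in D$. Let $Y(w)$ be the lexicographically least minimizer. Then $g(w,Y(w))=\Lambda$ on $D$, and $\partial_Yg(w,Y(w))$ is invertible for almost all $w\in D$.

\emph{Differentiating.} The entries of $h(w)=Y(w)-A_{\bar S}X$ are bounded by $C_1\xi$. They belong to finitely many semialgebraic families with parameters $(Z,\Lambda)$, one for each cell and entry. For small $\xi$, the exceptional sets in Lemma~\ref{small} thus have total measure less than $1/N$. We can therefore choose $w_0\in D$ such that $Y$ is $C^2$ near $w_0$, the matrix $\partial_Yg(w_0,Y(w_0))$ is invertible, and all second derivatives of $h$ at $w_0$ are $O(\xi^{1/4})$.

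Freeze $A_S$ at its value at $w_0$, and let $u=(A_{\bar S},X)$. Then $V(w,Y)$ is an affine function of $(u,Y)$. By Lemmas~\ref{barrier} and~\ref{implicit}, the bilinear map $\partial_{A_{\bar S}}\partial_XY(w_0)$ has tensor rank at most $T/c_0$, for an absolute constant $c_0>0$. This map is within $O(\xi^{1/4})$ of the mixed derivative of $A_{\bar S}X$, which is the matrix product $(\dot A,\dot X)\mapsto\dot A\dot X$. Letting $\xi\to0$ yields $\BR(m-k,r,q)\le T/c_0$.

For the last assertion we use the standard fact that border rank bounds the exponent: $\BR(\lceil r^\gamma\rceil,r,r)\ge r^{\omega(\gamma)}$ for $r\ge2$ (see \cite{Bini,LR,BCS}). If $m-k\ge n^\gamma/2$, then $m-k\ge\lceil r^\gamma\rceil$, and so $T\ge c_0\lfloor n/2\rfloor^{\omega(\gamma)}$ for $n\ge4$.
\end{proof}

\subsection{Deterministic and randomized sparsification}
\begin{proof}[Proof of Corollary~\ref{cor}]
Theorems~\ref{main2} and~\ref{main3} give the deterministic exponent. For the randomized bound, apply the sampling algorithm of \cite{CLM} with $\eta=(\ln n)^{-2}$, and then Theorem~\ref{main1} with accuracy $\epsilon-1/\ln n$. This takes $\widetilde O(mn+n^\tau)$ steps for any $\tau>\omega$.

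We always have $\gamma+1\le\omega(\gamma)\le\omega+\gamma-1$, so $\omega=2$ implies $\omega(\gamma)=\gamma+1=\max\{\gamma+1,\omega\}$. For the converse, the tensor product of the three cyclic permutations of an $m\times n\times n$ product is a square product of size $mn^2$. Hence $3\omega(\gamma)\ge(\gamma+2)\omega$. If $\omega>2$, then for every $1<\gamma\le\omega-1$ we get $\omega(\gamma)>\omega=\max\{\gamma+1,\omega\}$.
\end{proof}

\begin{remark}
The inputs in the proof of Theorem~\ref{main3} approach matrices of rank $\lfloor n/2\rfloor$. The theorem therefore says nothing about inputs promised to be isotropic or well conditioned, about graphs, or about inputs of bounded bit length. Our algorithms are likewise analyzed in exact arithmetic only. We do not know whether the factor $1+o(1)$ in Theorem~\ref{main2} can be removed.
\end{remark}

\begin{thebibliography}{99}
\bibitem{BSS} J. Batson, D. A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, \emph{SIAM Rev.} 56 (2014), 315--334.
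\bibitem{BS83} W. Baur and V. Strassen, The complexity of partial derivatives, \emph{Theoret. Comput. Sci.} 22 (1983), 317--330.
\bibitem{Bini} D. Bini, Relations between exact and approximate bilinear algorithms. Applications, \emph{Calcolo} 17 (1980), 87--97.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{BH} J. R. Bunch and J. E. Hopcroft, Triangular factorization and inversion by fast matrix multiplication, \emph{Math. Comp.} 28 (1974), 231--236.
\bibitem{BCS} P. B\"urgisser, M. Clausen and M. A. Shokrollahi, \emph{Algebraic Complexity Theory}, Springer, 1997.
\bibitem{BKL} P. B\"urgisser, M. Karpinski and T. Lickteig, Some computational problems of linear algebra as hard as matrix multiplication, \emph{Comput. Complexity} 1 (1991), 131--155.
\bibitem{CLM} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford, Uniform sampling for matrix approximation, \emph{ITCS}, 2015.
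\bibitem{CMP} M. B. Cohen, C. Musco and J. Pachocki, Online row sampling, \emph{APPROX/RANDOM}, 2016.
\bibitem{HX} N. J. A. Harvey and K. Xu, Generating random spanning trees via fast matrix multiplication, \emph{LATIN}, 2016.
\bibitem{IMH} O. H. Ibarra, S. Moran and R. Hui, A generalization of the fast LUP matrix decomposition algorithm and applications, \emph{J. Algorithms} 3 (1982), 45--56.
\bibitem{JRT} A. Jambulapati, V. Reis and K. Tian, Linear-sized sparsifiers via near-linear time discrepancy theory, arXiv:2305.08434.
\bibitem{LXX} M.-J. Lai, J. Xie and Z. Xu, Graph sparsification by universal greedy algorithms, arXiv:2007.07161.
\bibitem{LS15} Y. T. Lee and H. Sun, Constructing linear-sized spectral sparsification in almost-linear time, arXiv:1508.03261.
\bibitem{LS17} Y. T. Lee and H. Sun, An SDP-based algorithm for linear-sized spectral sparsification, arXiv:1702.08415.
\bibitem{LV} J. Li and T. Vaughn, Deterministic spectral sparsification in almost-linear time for dense graphs, arXiv:2608.13910.
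\bibitem{Lic} T. Lickteig, On semialgebraic decision complexity, Technical Report TR-90-052, ICSI, Berkeley, 1990.
\bibitem{LR} G. Lotti and F. Romani, On the asymptotic complexity of rectangular matrix multiplication, \emph{Theoret. Comput. Sci.} 23 (1983), 171--185.
\bibitem{SXZ} Z. Song, Z. Xu and L. Zhang, Speeding up sparsification using inner product search data structures, arXiv:2204.03209.
\bibitem{Str} V. Strassen, Vermeidung von Divisionen, \emph{J. Reine Angew. Math.} 264 (1973), 184--202.
\bibitem{Tro} J. A. Tropp, User-friendly tail bounds for sums of random matrices, \emph{Found. Comput. Math.} 12 (2012), 389--434.
\bibitem{WX} A. Wigderson and D. Xiao, Derandomizing the Ahlswede--Winter matrix-valued Chernoff bound using pessimistic estimators, and applications, \emph{Theory Comput.} 4 (2008), 53--76.
\bibitem{Z12} A. Zouzias, A matrix hyperbolic cosine algorithm and applications, \emph{ICALP}, 2012.
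\end{thebibliography}

\end{document}
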